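# Learning too much: Gaussian variational Empirical Bayes with lasso-type priors in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayes makes Empirical Bayes affordable when the prior is not conjugate. We ask whether the accuracy that Empirical Bayes gains from a large number of variables, $p$, survives this approximation. We study linear regression with $n$ samples, a well-conditioned Gaussian design and independent coefficients. The prior is a log-concave scale mixture of normals, and the variational posterior of the coefficients is Gaussian with unrestricted covariance.

For $n\log^2 n\ll p\ll n^2$ we find the limit of the hyper-parameters that maximize the variational bound. When neither signal nor noise is negligible, the error variance is estimated consistently if and only if the prior is Gaussian. For the Bayesian lasso with independent variables, the estimate then converges to zero. Mixtures of $\exp(o(n^2/p))$ variational posteriors give the same limit.

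For known error variance and weak signals we prove explicit lower bounds on the estimated prior variance. In that setting, with a correctly specified lasso prior, $\lim p/n<1$ and a small fixed signal strength, $\exp(\Theta(p))$ Gaussian components are necessary and sufficient to reach a small fixed relative error.

## 1 Introduction

High-dimensional prediction models depend on hyper-parameters, and Empirical Bayes (EB) estimates these by pooling information across variables. Van de Wiel, te Beest and Münch (2017) argue that a large $p$ is an asset for this purpose. They derive the expected mean squared error (EMSE) of a moment estimator of a Gaussian prior variance, and they call for comparable theory for other models. For non-conjugate priors such as the Bayesian lasso (Park and Casella, 2008), they propose to estimate the hyper-parameters by Variational Bayes (VB EB) and then run MCMC once. Their reasoning is that errors in the individual posterior variances should matter little for a parameter that describes variation across many coefficients.

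We show how far such guarantees extend to VB EB. We work throughout with well-conditioned Gaussian designs, independent coefficients and log-concave scale mixture priors, and we study maximizers of the variational bound. For $n\log^2n\ll p\ll n^2$, with signal and noise of comparable size, the Gaussian prior is the only one for which VB EB estimates the error variance consistently. Using the best Gaussian approximation does not repair this, and neither does mixing $\exp(o(n^2/p))$ approximations. For known error variance, $\lim p/n<1$ and a small fixed signal strength, the EMSE of VB EB for the lasso exceeds that of the moment estimator by a factor of order at least $p$.

Several earlier contributions are related. Turner and Sahani (2011) show by examples that variational EM is drawn to parameters for which its bound is tight. Neville et al. (2014) document pitfalls of factorizing auxiliary variables in shrinkage priors. Wipf and Rao (2007) report unreliable noise estimates when every coefficient has a free prior variance, and Ghorbani et al. (2019) show that VB can find spurious structure in topic models.

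For regression, Mukherjee et al. (2023) prove consistency of variational EB with coordinate-wise product posteriors, under mean-field design conditions with $p\le n$. Lee and Deb (2026) obtain the error $O_P(p^{-1/2}+p/n)$ for an approximate version of that estimator when $p=o(n)$. Fan et al. (2026) show that moment methods can learn the prior with $n=o(p)$. Closest to our subject, Harvey et al. (2026) show for Gaussian priors that diagonal or low-rank variational covariances distort the estimated signal-to-noise ratio. In our setting the covariance is unrestricted, and the bias comes from the shape of the prior. To our knowledge, its size and the number of mixture components needed to remove it have not been determined before.

Section 2 defines the estimators and Section 3 states the results. Proofs are in the Appendix.

## 2 Variational Empirical Bayes methodologies

### 2.1 Data and prior

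The data follow
$$Y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma_0^2I_n),\qquad \beta=\tau\xi,$$
with $X$, $\xi$ and $\epsilon$ independent. The $\xi_j$ are i.i.d. from a fixed sub-exponential law with mean 0 and variance 1. The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma_{jj}=1$ and the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$. We assume
$$\operatorname{tr}(\Sigma^2)/p\to\ell\ge1 .$$
Independent variables give $\ell=1$. Blocks of size $k$ with correlation $\rho$ give $\ell=1+(k-1)\rho^2$.

The fitted model has error variance $\sigma^2$ and $\beta=\sqrt\alpha\,b$, where $\alpha\ge0$ and the $b_j$ are i.i.d. with a fixed log-concave density
$$\pi(b)=\int_{(0,\infty)}\mathcal N(b;0,z)\,d\Lambda(z).$$
Examples are the ridge and lasso priors, an elastic net prior of fixed shape, and $\pi(b)\propto\exp(-|b|^a)$ with $1\le a\le2$. The prior may be correctly specified, but only Theorem 3 requires this. We write $\varphi=-\log\pi$ and denote the latent variances by $Z=(Z_1,\dots,Z_p)$.

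### 2.2 Variational bounds

VB maximizes $\mathrm{ELBO}(q)=\mathbb E_q\log(\text{joint density}/q)$, a lower bound on the log marginal likelihood. We distinguish two families:

- **F:** all factorized distributions $q_1(b)q_2(Z)$. This is the family used by Joo (2017) and Van de Wiel et al. (2017).
- **G:** all Gaussian distributions $q(b)$, with $Z$ integrated out exactly (Challis and Barber, 2013).

In both cases the optimized bound is
$$B(\alpha,\sigma^2)=\sup_{m,V}\Big\{\mathbb E_{b\sim\mathcal N(m,V)}\log\mathcal N(Y;\sqrt\alpha Xb,\sigma^2I)+\tfrac12\log\det(2\pi eV)-\sum_jP(m_j,V_{jj})\Big\},\tag{1}$$
where, with $\zeta$ standard normal,
$$P(m,v)=\varphi\big(\sqrt{m^2+v}\big)\ \text{ for F},\qquad P(m,v)=\mathbb E\,\varphi(m+\sqrt v\,\zeta)\ \text{ for G}.$$
For G this is the definition. For F it is well known (Girolami, 2001; Palmer et al., 2006). Maximizing over $q_2$ yields the term $\sum_j\log\pi\big((\mathbb E_{q_1}b_j^2)^{1/2}\big)$. Apart from the entropy, the objective then depends only on the first two moments of $q_1$, so the best $q_1$ is Gaussian.

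To enrich either family, let $B_K$ be the supremum of the ELBO over mixtures of at most $K$ of its members. Then (Jaakkola and Jordan, 1998)
$$B\le B_K\le B+\log K.\tag{2}$$
Indeed, $q=\sum_kw_kq_k$ satisfies $q\ge w_kq_k$, so $\mathrm{ELBO}(q)\le\sum_kw_k\{\mathrm{ELBO}(q_k)-\log w_k\}$.

A *VB EB estimator* is any measurable choice of hyper-parameters at which $B_K$ is within 1 of its supremum. It is arbitrary if that supremum is infinite. The usual method has $K=1$.

### 2.3 Two constants of the prior

The function $\frac12\log v-P(m,v)$ has a unique maximizer, and this has $m=0$ (Section A.1). We rescale $\pi$ so that the maximizer is $(0,1)$, which only reparametrizes $\alpha$. Let $\nu$ be the variance of the rescaled $\pi$. The estimated prior variance is then $\hat\tau^2=\nu\hat\alpha$. Define
$$\gamma=-2\,\partial_v^2P(0,1),\qquad \omega=\frac{\gamma}{1-\gamma}-\chi\gamma,$$
where $\chi=0$ for F and $\chi=1$ for G. We show in Section A.1 that $0\le\gamma\le\frac12$, with $\gamma=0$ only for the Gaussian prior. Hence $0\le\omega\le1$, and $\omega=0$ if and only if $\pi$ is Gaussian.

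For the lasso, $\varphi(b)=\lambda|b|+\text{const}$. The rescaling gives $\lambda=1$ for F and $\lambda=1/\mathbb E|\zeta|$ for G, and $\gamma=\frac12$ in both cases. Therefore
$$(\nu,\omega)=(2,1)\ \text{ for F},\qquad(\nu,\omega)=(4/\pi,\tfrac12)\approx(1.27,0.5)\ \text{ for G}.\tag{3}$$

## 3 Lower bounds for VB EB estimators

### 3.1 Comparison with ridge regression

Our main tool is a deterministic expansion of $B$ around the ridge log marginal likelihood. With $\Omega=\sigma^2I+\alpha XX^T$ and $x_j$ the $j$th column of $X$, let
$$L=\log\mathcal N(Y;0,\Omega),\qquad \mu_j=\sqrt\alpha\,x_j^T\Omega^{-1}Y,\qquad h_j=\alpha\,x_j^T\Omega^{-1}x_j .$$
Under a standard normal prior, $b_j$ has posterior mean $\mu_j$ and variance $1-h_j$. Put $\bar h=\max_jh_j$, $d=\lambda_{\min}(\alpha X^TX/\sigma^2)$, $\mathcal R=\sum_j\mu_j^6+p\bar h^3$ and
$$Q(x,h)=\frac{\gamma}{4(1-\gamma)}(x-h)^2-\frac{\chi\gamma}{6}x^2 .$$

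**Lemma** For each family there are constants $c_\pi$, $c_0>0$ and $C$, depending only on $\pi$, with the following property. For all $X,Y,\alpha,\sigma^2$ with $\bar h\le c_0$,
$$-C\mathcal R\ \le\ B-L+pc_\pi-\sum_jQ(\mu_j^2,h_j)\ \le\ C\mathcal R+\sum_{j:\,|\mu_j|>c_0}\frac{\mu_j^2}{2d}.\tag{4}$$
An empty sum is zero, also when $d=0$.

*Proof:* See Section A.2.

The Lemma explains the results below. VB adapts a variance to each variable, and is rewarded for this even when the variable is pure noise. For $p\gg n$ each reward is only of order $(n/p)^2$. There are $p$ of them, however, and $n^2/p$ is also the order of the part of $L$ that separates signal from noise.

### 3.2 Setting 1: high-dimensional, error variance estimated

By scale equivariance we may take $\operatorname{Var}(Y_i)=\sigma_0^2+p\tau^2=1$.

**Theorem 1** Assume the model of Section 2.1 with $\sigma_0^2+p\tau^2=1$ and $p\tau^2\to\eta_0\in[0,1]$. Let $n\to\infty$ with
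$$\frac{p}{n\log^2n}\to\infty,\qquad \frac p{n^2}\to0,\qquad \log K=o(n^2/p).$$
Exclude the case in which both $\eta_0=0$ and $\ell=2\omega$. Then every VB EB estimator of $(\alpha,\sigma^2)$, for F or G, satisfies $\hat\sigma^2\to1-\eta^*$ and $p\hat\tau^2\to\nu\eta^*$ in probability, where
$$\eta^*=\begin{cases}1&\text{if }\ell(1-\eta_0)\le2\omega,\\[2pt] \ell\eta_0/(\ell-2\omega)&\text{otherwise.}\end{cases}\tag{5}$$

*Proof:* See Section A.4.

**Corollary 1** Under the conditions of Theorem 1, the following hold.

1. If $0<\eta_0<1$, then $\hat\sigma^2$ is consistent if and only if $\pi$ is Gaussian.
2. For the lasso with F and $\Sigma=I$, we have $(\hat\sigma^2,p\hat\tau^2)\to(0,2)$ for every $\eta_0\in[0,1]$.
3. For the lasso with G and $\Sigma=I$, we have $(\hat\sigma^2,p\hat\tau^2)\to(0,4/\pi)$ for every $\eta_0\in(0,1]$.

In the last two cases the limit does not depend on the signal, so no continuous recalibration of $(\hat\sigma^2,p\hat\tau^2)$ is consistent. In case 2, a subsequent MCMC run uses a prior that assigns twice the total variance of $Y$ to the signal, even if $Y$ is pure noise. The positive statement for the Gaussian prior is in line with Jiang et al. (2016).

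Correlation reduces the bias. Van de Wiel et al. (2017) consider blocks of size 10. For $\rho=0.3$ this gives $\ell=1.81$, and the lasso with F still has $\hat\sigma^2\to0$ for every signal. For $\rho=0.8$ it gives $\ell=6.76$ and $\eta^*\approx\min(1,1.42\,\eta_0)$.

### 3.3 Setting 2: $p=O(n)$, error variance known

The EMSE formula of Van de Wiel et al. (2017) assumes a known error variance. We now grant VB EB the same knowledge, and measure signal strength by $\theta=n\tau^2$, which may vary with $n$.

**Theorem 2** Assume the model of Section 2.1 with $\pi$ non-Gaussian and $\sigma^2=\sigma_0^2=1$ known. Let $n,p\to\infty$ with $p/n\to\kappa\in[0,\infty)$, and put
$$R=\frac{\ell+\kappa}{(\ell+\kappa-2\omega)_+}\in(1,\infty].$$
The following hold for every VB EB estimator of $\alpha$, for F or G.

1. For every $a\in(0,R)$ there is $c>0$ such that $\mathbb P(\hat\tau^2\ge a\nu\tau^2)\to1$, provided that $p\theta^2\to\infty$, $\log K\le cp\theta^2$, and $\theta\le c$ if $\kappa<1$ or $\theta\le c/\log^2p$ if $\kappa\ge1$.
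2. If $\ell+\kappa<2\omega$, there is $c>0$ such that $\mathbb P(n\hat\tau^2\ge c)\to1$, provided that $0\le\theta\le c$ and $\log K\le cp$.

*Proof:* See Section A.5.

For the lasso with independent variables, the inflation factor $\nu R$ equals
$$\frac{2(\kappa+1)}{(\kappa-1)_+}\ \text{ for F},\qquad \frac4\pi\Big(1+\frac1\kappa\Big)\ \text{ for G}.$$
For F it diverges as $\kappa$ decreases to 1. For $\kappa<1$, part 2 shows that F reports a signal even when $\beta=0$.

**Corollary 2** In the setting of Theorem 2, let $\pi$ be the lasso prior, $\kappa<1$, and $\theta>0$ fixed and sufficiently small. There is $c'>0$ such that, for $K\le e^{c'p}$,
$$\liminf\ \mathbb E(\hat\tau^2-\tau^2)^2/\tau^4\ \ge\ (\nu R-1)^2\ >\ 0 .$$
Here $R$ must be replaced by an arbitrary $a\in[1,R)$, fixed before $\theta$ is chosen. In particular, $a=1$ gives the lower bound $(\nu-1)^2$.

This follows from part 1 and (3). For Gaussian $\xi_j$, the theorem of Van de Wiel et al. (2017) gives $\mathrm{EMSE}/\tau^4=O(1/p)$ for their moment estimator in the same setting.

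### 3.4 How many components suffice

The exponent $p$ in Corollary 2 has the right order.

**Theorem 3** In the setting of Theorem 2, let $\kappa<1$, let $\theta>0$ be fixed, and let the prior be correctly specified, so that $\sqrt\nu\,\xi_j\sim\pi$. For every $\delta\in(0,1)$ there is $C$ such that every VB EB estimator for G with $K\ge e^{Cp}$ satisfies
$$\limsup\ \mathbb P\big(|\hat\tau^2/\tau^2-1|>\delta\big)\le\delta .$$

*Proof:* See Section A.6.

For a correctly specified lasso prior, $\kappa<1$ and small fixed $\theta$, Theorems 2 and 3 together show that a fixed relative error $\delta<4/\pi-1$ takes $e^{\Theta(p)}$ Gaussian components.

## 4 Discussion and extensions

A large $p$ averages out sampling error, but the errors of the variational approximation accumulate across variables. In the settings above they shift the hyper-parameters by a non-vanishing relative amount, and adding mixture components is an exponentially expensive remedy.

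Correcting the objective is much cheaper. In Setting 1, write $\eta=p\alpha/(\sigma^2+p\alpha)$ and subtract $\omega\eta^2n^2/(2p)$ from $B$. The proof of Theorem 1 then applies with $\omega=0$ in (11), so $\hat\sigma^2\to1-\eta_0$ and $p\hat\alpha\to\eta_0$. The prior should then be rescaled to have variance $\hat\alpha$. By Theorem 1, the ridge marginal likelihood gives the same limits.

Our results have limitations. They concern near-maximizers of the bound, and we do not analyze the iterates of a particular algorithm. Theorem 2 is one-sided. If $R<\infty$, $K=1$ and $\theta\to0$ under the conditions of part 1, then (12) shows that maximizing over $\alpha\le2R\tau^2$ gives $\hat\tau^2/\tau^2\to\nu R$. We have not proved that the global maximizer lies in that range. Finally, spike-and-slab priors, binary responses and non-Gaussian coordinate-wise approximations are outside our assumptions.

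## APPENDIX

Below, $c$ and $C$ are positive constants that may change from line to line, and $|\cdot|$ is the Euclidean norm. We write $f(x)=x-\log(1+x)$ for $x>-1$. This function is convex and non-negative, with $f(0)=0$.

### A.1 Properties of $P$

The function $\varphi$ is even and convex, and $c|b|-C\le\varphi(b)\le C(1+b^2)$. The lower bound follows from log-concavity and the upper bound from the mixture representation. Hence $P$ is even in $m$, convex in $(m,\sqrt v)$, continuous for $v\ge0$ and smooth for $v>0$, with
$$c(|m|+\sqrt v)-C\le P(m,v)\le C(1+m^2+v).\tag{6}$$
Since $\varphi$ is strictly increasing on $[0,\infty)$, $P(\cdot,v)$ is minimized only at $m=0$. Together with strict concavity of the logarithm, this shows that $\frac12\log v-P(m,v)$ has a unique maximizer. After rescaling, $P_v(0,1)=\frac12$.

Convexity of $w\mapsto P(0,w^2)$ at $w=1$ gives $1-2\gamma\ge0$. Let $g(s)=\varphi(\sqrt s)$. As $-g$ is a log-Laplace transform, $g''<0$ on $(0,\infty)$ unless $\Lambda$ is a point mass. For F we have $P(0,v)=g(v)$, and for G we have $P(0,v)=\mathbb E\,g(v\zeta^2)$. So $\gamma>0$ for every non-Gaussian prior; for G, apply Fatou's lemma to second differences. For the Gaussian prior $P$ is linear in $v$, and $\gamma=0$.

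Define $U(m,y)=P(m,1+y)-P(0,1)-(m^2+y)/2$. For F, $P$ is a function of $m^2+v$. For G, it satisfies $P_{mm}=2P_v$. Taylor expansion therefore gives
$$U(m,y)=-\frac\gamma4(m^2+y)^2+\frac{\chi\gamma}6m^4+O\big((m^2+|y|)^3\big).\tag{7}$$
By (6), this holds uniformly over $m\in\mathbb R$ and $|y|\le\frac12$. Near the origin we also have
$$U_m=O\big(|m|(m^2+|y|)\big),\qquad U_y=-\tfrac\gamma2(m^2+y)+O\big((m^2+|y|)^2\big).\tag{8}$$

### A.2 Proof of the Lemma

Let $q_0=\mathcal N(\mu,V_0)$ be the ridge posterior. Then $V_0=(I+\alpha X^TX/\sigma^2)^{-1}\preceq I$ has diagonal entries $1-h_j$. Under a standard normal prior, the ELBO of $q=\mathcal N(m,V)$ is $L-\mathrm{KL}(q\|q_0)$. With $c_\pi=P(0,1)-\frac12\log(2\pi e)$, comparison with (1) gives
$$\Gamma:=B-L+pc_\pi=\sup_{m,V}\Big\{-\mathrm{KL}(q\|q_0)-\sum_jU(m_j,V_{jj}-1)\Big\}.$$

*Upper bound.* Put $A=V_0^{-1/2}VV_0^{-1/2}-I$. Then
$$2\,\mathrm{KL}(q\|q_0)=(m-\mu)^TV_0^{-1}(m-\mu)+\operatorname{tr}f(A).$$
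Let $u_j=V_0^{1/2}e_j$ and $\delta_j=V_{jj}-1+h_j=u_j^TAu_j$. Since $|u_j|\le1$ and $f(0)=0$, Jensen's inequality gives $f(\delta_j)\le u_j^Tf(A)u_j$. Summing over $j$,
$$\sum_jf(\delta_j)\le\operatorname{tr}(f(A)V_0)\le\operatorname{tr}f(A).$$
Also $V_0^{-1}\succeq(1+d)I$. Hence
$$\Gamma\le\sum_j\sup_{m\in\mathbb R,\,v\ge0}\Big\{\Psi_{\mu_j,h_j}(m,v)-\tfrac d2(m-\mu_j)^2\Big\},$$
where, for scalars $\mu,h$ and $\delta=v-1+h$,
$$\begin{aligned}\Psi_{\mu,h}(m,v)&=-\tfrac12(m-\mu)^2-\tfrac12f(\delta)-U(m,\delta-h)\\&=\mu m-\tfrac12(\mu^2+h)+\tfrac12\log(v+h)-P(m,v)+P(0,1).\end{aligned}$$

First let $|\mu|$ and $h$ be small, and drop the term with $d$. By (6), the maximizers of $\Psi_{\mu,h}$ lie in a fixed compact set. As $(\mu,h)\to0$ they converge to $(0,1)$, the unique maximizer of $\Psi_{0,0}$. By (8), they then satisfy
$$m-\mu=O\big(|m|(m^2+|\delta|+h)\big),\qquad(1-\gamma)\delta=\gamma(m^2-h)+O\big((m^2+|\delta|+h)^2\big).$$
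With $x=\mu^2+h$, it follows in turn that $|m|\le2|\mu|$, $\delta=O(x)$ and $m^2=\mu^2+O(x^2)$. By (7), the maximum is at most
$$\sup_\delta\Big\{-\frac{\delta^2}4+\frac\gamma4(\mu^2-h+\delta)^2\Big\}-\frac{\chi\gamma}6\mu^4+Cx^3=Q(\mu^2,h)+Cx^3 .$$
Fix $c_0\le\frac14$ such that this holds whenever $|\mu|\le c_0$ and $h\le c_0$.

If $|\mu|>c_0$ and $h\le c_0$, the second expression for $\Psi$ and (6) give $\Psi_{\mu,h}\le\mu m+C$. Then
$$\sup_{m,v}\Big\{\Psi_{\mu,h}-\tfrac d2(m-\mu)^2\Big\}\le C+\mu^2+\frac{\mu^2}{2d}\le Q(\mu^2,h)+C\mu^6+\frac{\mu^2}{2d}.$$
Summing over $j$ proves the upper bound in (4).

*Lower bound.* Take $m=\mu$ and $V=V_0^{1/2}(I+\operatorname{diag}\Delta)V_0^{1/2}$, with
$$\Delta_j=\frac\gamma{1-\gamma}(\mu_j^2-h_j)\,\mathbf 1\{|\mu_j|\le c_0\}.$$
Then $|\Delta_j|\le\min(c_0,\mu_j^2+\bar h)$, and
$$\mathrm{KL}(q\|q_0)=\tfrac12\sum_jf(\Delta_j)=\tfrac14\sum_j\Delta_j^2+O(\mathcal R).$$

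Let $M$ be the entrywise square of $V_0^{1/2}$, so that $V_{jj}-1=-h_j+(M\Delta)_j$. The matrix $M$ is symmetric with non-negative entries and row sums at most 1. In particular, $|V_{jj}-1|\le\frac12$. Since $V_0^{1/2}\succeq V_0$, we have $M_{jj}\ge(1-h_j)^2$. The absolute row and column sums of $M-I$ are thus at most $4\bar h$. So $w=(M-I)\Delta$ satisfies $\|w\|_k\le4\bar h\|\Delta\|_k$ for $k=2,3$.

Apply (7) with $y_j=\Delta_j-h_j+w_j$. The remainders sum to $O(\mathcal R)$. By Cauchy–Schwarz, omitting $w_j$ from the quadratic terms costs at most $C\bar h\sum_j(\mu_j^4+\bar h^2)\le C\mathcal R$. Therefore
$$\Gamma\ge\sum_j\Big\{-\frac{\Delta_j^2}4+\frac\gamma4(\mu_j^2-h_j+\Delta_j)^2-\frac{\chi\gamma}6\mu_j^4\Big\}-C\mathcal R .$$
The $j$th term equals $Q(\mu_j^2,h_j)$ if $|\mu_j|\le c_0$, and differs from it by $O(\mu_j^6)$ otherwise. ∎

### A.3 Standard probabilistic facts

Write $D=XX^T/p-I$, $S=X^TX/n$ and $N=n^2/p$. "With high probability" means with probability tending to one. For the concentration inequalities in (a) and (c), see Vershynin (2018).

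(a) In both settings, $\max_j\big||x_j|^2/n-1\big|\to0$ in probability. With high probability, $\|D\|\le C\sqrt{n/p}$ in Setting 1 and $\|S\|\le C$ in Setting 2. If $\kappa<1$, also $\lambda_{\min}(S)\ge c$ with high probability.

(b) In Setting 1, $\operatorname{tr}D=o_P(1)$ and $\operatorname{tr}D^2=(\ell+o_P(1))N$. In Setting 2, $\operatorname{tr}S^2=(\ell+\kappa+o_P(1))p$. The three means are $0$, $n(n+1)\operatorname{tr}(\Sigma^2)/p^2$ and $(1+1/n)\operatorname{tr}\Sigma^2+p^2/n$. The Gaussian Poincaré inequality bounds the variances by $O(n/p)$, $O(n/p)$ and $O(p/n)$.

(c) Let $w$ have independent centered coordinates with bounded sub-exponential norms. Then $a^Tw$ has sub-exponential norm at most $C|a|$, and $\operatorname{Var}(w^TAw)\le C\|A\|_F^2$.

(d) If $\zeta\sim\mathcal N(0,\Sigma)$ and $k$ is even, then $p^{-1}\sum_j\zeta_j^k$ converges in probability to the $k$th standard normal moment. This holds because $\operatorname{Cov}(\zeta_j^k,\zeta_l^k)\le C_k\Sigma_{jl}^2$.

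### A.4 Proof of Theorem 1

Reparametrize by $s=\sigma^2+p\alpha>0$ and $\eta=p\alpha/s\in[0,1)$, so that $\Omega=s(I+\eta D)$. Note that $N\to\infty$ and $N=o(n)$. All remainders below are uniform in $\eta$.

*Step 1: the ridge term.* Given $X$, the vector $Y$ is linear in $(\xi,\epsilon)$ with covariance $I+p\tau^2D$. By (a)–(c),
$$|Y|^2=n+o_P(n),\qquad Y^TDY=\eta_0\ell N+o_P(N),\qquad Y^TD^2Y=\ell N+o_P(N).$$
Since $n\|D\|^3=o_P(N)$, second-order expansions give
$$ns_\eta:=Y^T(I+\eta D)^{-1}Y=|Y|^2+\ell N(\eta^2-\eta_0\eta)+o_P(N)$$
and $\log\det(I+\eta D)=-\ell N\eta^2/2+o_P(N)$. Hence, with $L_0=-\frac n2\log(2\pi e|Y|^2/n)$ and uniformly in $s$,
$$L=L_0-\frac n2f\Big(\frac{s_\eta}s-1\Big)+\frac{\ell N}4(2\eta_0\eta-\eta^2)+o_P(N).\tag{9}$$

*Step 2: moments of $z=X^TY/\sqrt n$.* Condition on $\beta$. Put $s_\beta=\beta^T\Sigma\beta+\sigma_0^2$, which tends to 1 in probability by (c), and $a=\Sigma\beta/s_\beta$. Gaussian regression gives $X=Ya^T+\tilde X$, where $\tilde X$ is independent of $Y$ and has i.i.d. $\mathcal N(0,\Sigma-s_\beta aa^T)$ rows. Using an extra independent standard normal $\zeta_0$, we can therefore write
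$$X^TY/|Y|=\zeta+\big(|Y|-\sqrt{s_\beta}\,\zeta_0\big)a,\qquad\zeta\sim\mathcal N(0,\Sigma).$$
By (c), $\mathbb E\|\Sigma\beta\|_4^4\le Cp\tau^4\le C/p$. The fourth power of the $\ell_4$-norm of the last term is thus $O_P(n^2/p)=o_P(p)$. By (d), $p^{-1}\sum_jz_j^2\to1$ and $p^{-1}\sum_jz_j^4\to3$ in probability.

*Step 3: the variational term.* We have $h_j=(\eta n/p)(1+o_P(1))$ uniformly in $j$, and
$$\mu_j=\sqrt{\frac{\eta n}{ps}}\,\big(z_j+r_j(\eta)\big),\qquad|r_j(\eta)|\le\bar r_j:=\frac1{\sqrt n}\sum_{k\ge1}|x_j^TD^kY| .$$
Condition on an $X$ with $\|D\|\le C\sqrt{n/p}$ and $\max_j|x_j|^2\le2n$. By (c), the sub-exponential norms of $z_j$ and $\bar r_j$ are at most $C$ and $C\|D\|$, respectively. It follows that
$$\sum_j\bar r_j^4=o_P(p),\qquad\sum_j(|z_j|+\bar r_j)^6=O_P(p),\qquad\max_j(|z_j|+\bar r_j)=O_P(\log p).$$
Uniformly in $s\in[\frac12,2]$, we obtain $\max_j|\mu_j|=O_P(\sqrt{n/p}\,\log p)=o_P(1)$ and $\mathcal R=O_P(n^3/p^2)=o_P(N)$. The Lemma and Step 2 now give, on this range of $s$,
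$$\Gamma=N\eta^2\Big\{\frac\gamma{4(1-\gamma)}\Big(\frac3{s^2}-\frac2s+1\Big)-\frac{\chi\gamma}{2s^2}\Big\}+o_P(N).\tag{10}$$
At $s=1$ the expression in braces equals $\omega/2$.

*Step 4: localization of $s$.* We use the concavity argument of Challis and Barber (2013), with the scale as an extra variable. Fix $\eta$, put $r=s^{-1/2}$, and write $V=W^2$ with $W$ symmetric positive definite. Up to a constant, the objective in (1) is
$$n\log r-\frac{|rY-\sqrt{\eta/p}\,Xm|^2+(\eta/p)\|XW\|_F^2}{2(1-\eta)}+\log\det W-\sum_jP(m_j,|We_j|^2).$$
This is jointly concave in $(r,m,W)$, because $P(m,w^2)$ is convex in $(m,w)$ and non-decreasing in $w\ge0$. So $B$ is concave in $r$.

Fix $\delta\in(0,\frac12)$. Since $s_\eta\to1$ uniformly, (9) and (10) show that with high probability
$$B(1\pm\delta,\eta)\le B(s_\eta,\eta)-c_\delta n\quad\text{for all }\eta.$$
By concavity, the same bound holds for all $s$ with $|s-1|\ge\delta$. By (2), the estimator maximizes $B$ up to $1+\log K=o(N)$. Hence $\hat s\to1$ in probability.

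*Step 5: the limit of $\hat\eta$.* Define
$$k(\eta)=2\ell\eta_0\eta-(\ell-2\omega)\eta^2.\tag{11}$$
Equations (9) and (10) give
$$B(s_\eta,\eta)=L_0-pc_\pi+\tfrac N4k(\eta)+o_P(N),\qquad B(\hat s,\hat\eta)\le L_0-pc_\pi+\tfrac N4k(\hat\eta)+o_P(N).$$
Therefore $k(\hat\eta)\ge\max_{[0,1]}k-o_P(1)$. Outside the excluded case, $k$ has the unique maximizer (5) on $[0,1]$, so $\hat\eta\to\eta^*$. Finally, $\hat\sigma^2=\hat s(1-\hat\eta)$ and $p\hat\tau^2=\nu\hat s\hat\eta$. ∎

### A.5 Proof of Theorem 2

Write $t=n\alpha$. Let $T=T_n\ge\theta$ satisfy $pT^2\to\infty$. Assume $T\le c_1$ if $\kappa<1$, and $T\le c_1/\log^2p$ otherwise, where $c_1$ is a sufficiently small constant. We claim that
$$\sup_{0\le t\le T}\Big|B(t)-B(0)-\frac p4\big\{2(\ell+\kappa)\theta t-(\ell+\kappa-2\omega)t^2\big\}\Big|\le pT^2\big(C\sqrt T+o_P(1)\big).\tag{12}$$

*The ridge term.* Let $z=X^TY/\sqrt n=\sqrt\theta\,S\xi+\zeta$, where now $\zeta=X^T\epsilon/\sqrt n$. Then
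$$L(t)-L(0)=\frac t2z^T(I+tS)^{-1}z-\frac12\log\det(I+tS).$$
Given $X$, we may write $\zeta=S^{1/2}\xi'$ with $\xi'\sim\mathcal N(0,I_p)$. By (c),
$$|z|^2=\operatorname{tr}S+\theta\operatorname{tr}S^2+O_P(\sqrt p),\qquad z^TSz=\operatorname{tr}S^2+\theta\operatorname{tr}S^3+O_P(\sqrt p).$$
Expanding to second order in $t$, and using $T\sqrt p=o(pT^2)$, we find
$$L(t)-L(0)=\frac{p(\ell+\kappa)}4(2\theta t-t^2)+pT^2\big(O(T)+o_P(1)\big).$$

*The variational term.* Here $h_j=t(1+O(T)+o_P(1))$ uniformly in $j$, and $\mu=\sqrt t\,(\zeta+r(t))$ with
$$r(t)=\sqrt\theta\,S\xi+\sum_{k\ge1}(-tS)^kz .$$
Condition on an $X$ with $\|S\|\le C$. By (c) and the triangle inequality, $\sup_{t\le T}|r_j(t)|$ has sub-exponential norm at most $C\sqrt T$. So $\Phi=\sup_{t\le T}\|r(t)\|_8$ has mean at most $C\sqrt T\,p^{1/8}$.

Moreover, $\Phi$ is a convex, $C\sqrt T$-Lipschitz function of $w=(\xi,\xi')$. With $\tilde w$ an independent copy of $w$, the Efron–Stein inequality and convexity give
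$$\operatorname{Var}\Phi\le\mathbb E\sum_i(\partial_i\Phi)^2(w_i-\tilde w_i)^2\le CT\,\mathbb E\max_i(w_i-\tilde w_i)^2\le CT\log^2p .$$
Thus $\Phi\le C\sqrt T\,p^{1/8}$ with high probability.

Given $\epsilon$, we have $\zeta\sim\mathcal N(0,|\epsilon|^2\Sigma/n)$, so (d) applies. Uniformly in $t\le T$,
$$\sum_j\mu_j^2=pt\big(1+O(\sqrt T)+o_P(1)\big),\qquad\sum_j\mu_j^4=pt^2\big(3+O(\sqrt T)+o_P(1)\big).$$
Hence $\sum_jQ(\mu_j^2,h_j)=pt^2\big(\omega/2+O(\sqrt T)+o_P(1)\big)$. With high probability, also $\sum_j\mu_j^8\le Cpt^4$ and $\mathcal R\le Cpt^3$.

It remains to bound the last sum in (4). If $\kappa<1$, then $d\ge ct$, so the sum is at most $Ct^{-1}\sum_j\mu_j^8\le Cpt^3$. If $\kappa\ge1$, then $\max_j|\mu_j|\le C\sqrt T\log p\le c_0$ with high probability, so the sum is empty. As $\Gamma=0$ at $t=0$, this proves (12).

*Part 1.* Choose $a'$ with $\max(a,1)<a'<R$, and set $T=a'\theta$. The function $x\mapsto2(\ell+\kappa)x-(\ell+\kappa-2\omega)x^2$ is strictly increasing on $[0,a']$. By (12), there is $c_2>0$ such that, for all sufficiently small $c$, with high probability
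$$B(T)-\sup_{t\le a\theta}B(t)\ge c_2p\theta^2 .$$
For $c<c_2$ this eventually exceeds $1+\log K$. By (2), $n\hat\alpha>a\theta$.

*Part 2.* Now $\kappa<1$, since $\ell\ge1$ and $\omega\le1$. Take $T$ fixed and small. For $\theta\le T$, (12) gives with high probability
$$B(T)-\sup_{t\le T/2}B(t)\ge\tfrac18(2\omega-\ell-\kappa)\,pT^2 .$$
For small $c$ this eventually exceeds $1+\log K$, so $n\hat\tau^2>\nu T/2\ge c$. ∎

### A.6 Proof of Theorem 3

Condition on an $X$ for which the eigenvalues of $S$ lie in $[c,C]$. Let $w$ be $\sqrt n$ times the least squares estimator, and put $u=\sqrt{n\alpha}$. In the fitted model $w=ub+\mathcal N(0,S^{-1})$, and we denote its density by $g_u$. The marginal likelihood $\mathrm{ML}(u)$ equals $g_u(w)$ times a factor that does not depend on the prior. Let $u_0=\sqrt{\theta/\nu}$ be the true value, and $J=\{u\ge0:|u^2/u_0^2-1|\ge\delta\}$.

*Step 1: the exact marginal likelihood is small on $J$.* The statistic $p^{-1}\sum_j\cos w_j$ has mean $c_S\int e^{-u^2z/2}\,d\Lambda(z)$, where $c_S\ge c$ does not depend on $u$. This mean is strictly decreasing in $u$. By Gaussian concentration and Hoeffding's inequality, a deviation of size $x$ from the mean has probability at most $4e^{-cpx^2}$, uniformly in $u$. So there are an event $A$ and a constant $c_3>0$ with $\mathbb P_{u_0}(A)\to1$ and $\mathbb P_u(A)\le4e^{-8c_3p}$ for all $u\in J$.

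The Fisher information for $u$ is at most $\mathbb E\,b^TSb\le Cp$. By Cauchy–Schwarz, $\int_A|\partial_ug_u|\le\sqrt{Cp\,\mathbb P_u(A)}$. Integrating over the two intervals that form $J\cap[0,p]$ gives
$$\int_A\ \sup_{u\in J,\,u\le p}g_u\le Cp^{3/2}e^{-4c_3p}.$$
By Markov's inequality, $\sup_{u\in J,\,u\le p}g_u(w)\le e^{-3c_3p}g_{u_0}(w)$ with high probability.

For $u>p$ we have $g_u\le(\pi(0)/p)^p$. On the other hand, $g_{u_0}(w)\ge e^{-Cp}$ with high probability, because $w$ lies with high probability in a ball of radius $O(\sqrt p)$, whose volume is $e^{O(p)}$. Thus, with high probability,
$$\sup_JB_K\le\sup_J\log\mathrm{ML}\le\log\mathrm{ML}(u_0)-3c_3p.\tag{13}$$

*Step 2: the mixture bound is nearly exact at $u_0$.* Condition $\Lambda$ on $[1/k,k]$ and round its values down to integer powers of $1+1/k$. The resulting finite scale mixtures $\pi_k$ converge pointwise to $\pi$. For large $k$ they satisfy $ce^{-Cb^2}\le\pi_k(b)\le(1+o(1))\pi(b)$ uniformly in $b$. Put $\varepsilon=c_3\delta$. By dominated convergence, we can fix $k$ such that $\pi_k\le e^\varepsilon\pi$ and $\mathrm{KL}(\pi\|\pi_k)\le\varepsilon$.

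Let $q$ and $\mathrm{ML}_k$ be the posterior and the marginal likelihood under $\pi_k$ at $u_0$. Then $q$ is a mixture of at most $e^{Cp}$ Gaussians. For $K\ge e^{Cp}$,
$$B_K(u_0)\ge\log\mathrm{ML}_k+\sum_j\mathbb E_q\log\frac{\pi(b_j)}{\pi_k(b_j)}\ge\log\mathrm{ML}_k-\varepsilon p .$$
By the data processing inequality, $\log(\mathrm{ML}(u_0)/\mathrm{ML}_k)$ has mean at most $\varepsilon p$. Its negative part has mean at most 1, so it exceeds $c_3p$ with probability at most $\delta+o(1)$. Outside this event, $B_K(u_0)\ge\log\mathrm{ML}(u_0)-2c_3p$. Comparison with (13) shows that the estimator lies in $J$ with probability at most $\delta+o(1)$. ∎
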